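# Lagrange Brackets along the Walk: A short proof of the corrected symplecticity theorem for Poisson-algebraic scans

Claude

*Autonomous unpublished manuscript*

## Abstract

The Poisson-Algebraic Parallel Scan (PAPS) builds trajectories by composing steps generated by polynomial Hamiltonians. Its main theorem asserts that every such walk preserves the symplectic form, the energy and the volume exactly. That statement is false as printed, for two reasons: (i) energy conservation needs a commutation hypothesis that appears only in the proof, and (ii) the truncated Lie series defining a step is not the exact flow used in the proof. We give counterexamples, make both hypotheses explicit, and prove the resulting theorem by one application of the equality of mixed partial derivatives. The proof covers arbitrary smooth generators, step sizes and symplectic manifolds. It needs less machinery than the original, but its central calculation is Lagrange's, and we do not claim that it is simpler than every classical proof. We also bound the defects of the truncated walk by $O(\epsilon^{r+1}+\epsilon^2|z|^r)$, which is sharp for $r\ge4$.

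## 1 Introduction

Exact conservation laws are a principal reason to build Hamiltonian structure into a learned model. Kim et al. (2025), cited below as [PAPS], compose $M$ steps generated by an ordered dictionary of polynomials $\mathbf g=(g_1,\dots,g_M)$. Their Theorem 4.1 asserts that, for any dictionary, each prefix $\mathcal W$ of this walk satisfies

$$
\underbrace{\mathcal W^*\omega=\omega}_{\text{structure}},\qquad
\underbrace{H\circ\mathcal W=H}_{\text{energy}},\qquad
\underbrace{\det D\mathcal W=1}_{\text{volume}},
\tag{1}
$$

where $H$ is the target Hamiltonian. Their proof identifies an operator exponential with a flow, takes the symplecticity of that flow as known, and then treats composition separately for each identity.

Two assumptions enter along the way. Firstly, the proof uses $\{H,g_m\}=0$ and attributes this to the construction of the dictionary, which imposes no such condition. Secondly, it treats each step as an exact flow, although equations (5)–(6) of [PAPS] define the step by a truncated series.

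A classical observation gives a more direct route. Lagrange (1809) found that the numbers $\omega(\partial_aZ,\partial_bZ)$ are constant in time for any family $Z$ of motions. The family need not start at the identity map, so the observation applies to a walk already in progress. This note makes two contributions.

**(1) A Short Proof of the Corrected Theorem.** We prove (1) under the two assumptions used in [PAPS], including the symplecticity of flows that is taken for granted there. On $\mathbb R^{2n}$ the proof uses no operator exponential, Lie group, Jacobi identity, Cartan formula or variational equation.

**(2) The Limits of the Printed Statement.** We show that neither assumption can be dropped, and we determine the order to which the truncated walk satisfies (1).

**Scope.** We fall short of a new, simplest proof of the printed theorem in two respects. The printed statement is false, so it has no proof at full strength. For the corrected statement, our gain over the textbook arguments is an economy of prerequisites, and the underlying idea is old.

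We use the conventions of [PAPS]. On $\mathbb R^{2n}$, with $z=(q,p)$, set

$$
J=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad \omega(u,v)=u^\top Jv,\qquad X_g=J\nabla g .
$$

Then

$$
\omega(X_g,v)=dg(v),\qquad df(X_g)=\{f,g\}.
\tag{2}
$$

On a symplectic manifold, (2) defines $X_g$ and the bracket, and $\det D\mathcal W$ means the Jacobian relative to $\mu_\omega=\omega^{\wedge n}/n!$.

Beyond calculus, we import only the basic theorem on ordinary differential equations (Lee, 2013, Theorem 9.12 and Lemma 9.19). A smooth vector field has a unique maximal flow. This flow is smooth on an open domain, and its time-$t$ maps are diffeomorphisms between open sets. A solution can cease to exist in finite time only by leaving every compact set.

## 2 Exact and Truncated Hamiltonian Steps

We first separate the two objects that [PAPS] identifies.

**Two Kinds of Step.** Let $F_g^t$ be the flow of $X_g$. For $r\ge1$, let $P_{\le r}$ be the polynomials of degree at most $r$, and let $\pi_{\le r}$ delete monomials of higher degree. For $g\in P_{\le r}$ put

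$$
L_gf=\{f,g\},\qquad T_g=\pi_{\le r}L_g,\qquad
\Phi_{\epsilon,g}(z)=\sum_{j=0}^r\frac{\epsilon^j}{j!}\,T_g^jz .
$$

Operators act componentwise on the coordinate vector $z$. The map $\Phi_{\epsilon,g}$ is the step in equation (5) of [PAPS].

**Definition 2.1** (Exact and truncated walks). Starting from $\mathcal W(0)=\widetilde{\mathcal W}(0)=\mathrm{Id}$, define

$$
\mathcal W(m)=F_{g_m}^{\epsilon_m}\circ\mathcal W(m-1),\qquad
\widetilde{\mathcal W}(m)=\Phi_{\epsilon_m,g_m}\circ\widetilde{\mathcal W}(m-1).
$$

The *exact walk* $\mathcal W(m)$ is defined on the open set $U_m$ of initial states for which the first $m$ flows exist. The *truncated walk* $\widetilde{\mathcal W}(m)$ is defined everywhere.

**When the Walks Agree.** By (2) and induction,

$$
\partial_t^jF_g^t(z)=(L_g^jz)\big(F_g^t(z)\big).
\tag{3}
$$

Suppose that truncation discards nothing, meaning that $\deg L_g^jz\le r$ for $j\le r$ and $L_g^{r+1}z=0$. Then (3) shows that $F_g^t(z)$ is the polynomial $\Phi_{t,g}(z)$, and hence exists for all $t$. This happens, for example, when $g$ depends only on $q$ or only on $p$. If it happens for every generator, the two walks coincide.

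## 3 Lagrange Brackets Meet the Walk

Let $Z(t,z)$ be a smooth family of points of $\mathbb R^{2n}$. Write $Z_t=\partial Z/\partial t$ and $Z_a=\partial Z/\partial z_a$. The *Lagrange brackets* $\omega(Z_a,Z_b)$ are the entries of the matrix $DZ^\top J\,DZ$, where $D$ differentiates in $z$. They satisfy

$$
\partial_t\,\omega(Z_a,Z_b)=\partial_a\,\omega(Z_t,Z_b)-\partial_b\,\omega(Z_t,Z_a).
\tag{4}
$$

Indeed, the two terms $\omega(Z_t,Z_{ab})$ on the right cancel, and both sides equal $\omega(Z_{ta},Z_b)+\omega(Z_a,Z_{tb})$.

**Why is one identity enough?** Hamilton's equation says that $\omega(Z_t,Z_a)$ is the $a$-th partial derivative of the scalar $g\circ Z$. The right side of (4) is then a difference of mixed partial derivatives, so it vanishes. Changing generators between steps changes that scalar and leaves the conclusion intact.

## 4 Theoretical Findings

We state the corrected theorem and then examine its two hypotheses. The proofs are in the appendix.

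**Theorem 4.1** (The exact walk is symplectic). *Let $g_1,\dots,g_M,H$ be smooth functions on $\mathbb R^{2n}$, or on any symplectic manifold, and let $\epsilon_1,\dots,\epsilon_M$ be real. For every $m\le M$, on $U_m$,*

$$
\mathcal W(m)^*\omega=\omega,\qquad \det D\mathcal W(m)=1 .
$$

*In particular, the walk preserves Liouville measure. If $\{H,g_j\}=0$ for all $j\le m$, then also $H\circ\mathcal W(m)=H$.*

This contains everything that the argument in Appendix A.1 of [PAPS] establishes. When the flows are complete, $U_m$ is the whole phase space.

In the next two results, the phase space is $\mathbb R^{2n}$, the generators lie in $P_{\le r}$, the function $H$ is smooth, and all steps have size $\epsilon>0$.

**Proposition 4.2** (Commutation is necessary). *The following hold for either walk.*

*(a) Fix a dictionary. Suppose that at each $z$, all prefixes conserve $H$ for all sufficiently small $\epsilon$. Then $\{H,g_m\}=0$ for every $m$.*

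*(b) Fix $\epsilon$. If the walk conserves $H$ for every dictionary, then $H$ is constant.*

Thus the printed energy claim, which ranges over all dictionaries, holds only for constant Hamiltonians.

**Proposition 4.3** (Defect of the truncated walk). *Fix a dictionary, $H$ and $R>0$, and put $\delta(z)=\epsilon^{r+1}+\epsilon^2|z|^r$. There are $C,\epsilon_0>0$ such that, for $|z|\le R$, $\epsilon\le\epsilon_0$ and $m\le M$, the matrix $A=D\widetilde{\mathcal W}(m)(z)$ satisfies*

$$
\|A^\top JA-J\|+|\det A-1|\le C\delta(z).
$$

*If $\{H,g_j\}=0$ for all $j\le m$, then also $|H(\widetilde{\mathcal W}(m)z)-H(z)|\le C\delta(z)$.*

The constants may depend on $M$. Example 6.3 shows that the volume defect attains each term of $\delta$ when $r\ge4$. This includes the default value $r=5$ of [PAPS].

## 5 Related Work

**Symplecticity of Hamiltonian Flows.** The closest earlier result is the constancy of the brackets of Lagrange (1809). Marle (2009, §4.3) explains that it amounts to invariance of the symplectic form. Our use of (4) is the classical proof of this fact in Hamiltonian notation. Modern texts usually combine the Lie derivative with Cartan's formula (Cannas da Silva, 2008, §18.1), or differentiate $DZ^\top J\,DZ$ along the variational equation (Hairer et al., 2006, Theorem VI.2.4). Once those tools are available, both arguments are about as short as ours.

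**Lie Series and Symplectic Jets.** Dragt & Finn (1976) developed Lie series for analytic symplectic maps. It is well known in accelerator physics that truncation generally destroys symplecticity. Abell & Dragt (2022, §6) illustrate this with the generator $qp^2$. Example 6.2 is their example with $q$ and $p$ exchanged, computed at every truncation order. Koch & Lomelí (2013) study Hamiltonians whose series stop after the term linear in time.

**Approximate Conservation.** Ge & Marsden (1988) identified a general obstruction to integrators that preserve both the symplectic form and the energy exactly. Aubry & Chartier (1998) introduced pseudo-symplectic methods, which are classified by the order of their symplectic defect. Gajdoš et al. (2026) study such defects for implicit schemes. Proposition 4.3 is an estimate of this kind for the truncation in both time and degree used in [PAPS].

## 6 Counterexamples

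We remove the hypotheses of Theorem 4.1 one at a time. All examples have $n=M=1$, so they do not depend on how steps are composed or scanned. In the plane, $\Phi^*\omega=(\det D\Phi)\,\omega$.

**Example 6.1 (Without Commutation).** Take $g=p$ and $H=(q^2+p^2)/2$. Both kinds of step equal $(q,p)\mapsto(q+\epsilon,p)$. Starting at the origin, the energy changes from $0$ to $\epsilon^2/2$.

**Example 6.2 (Without Exact Flows).** Let $r\ge3$ and $g=H=q^2p$, so that $\{H,g\}=0$. The operator $L_g=q^2\partial_q-2qp\,\partial_p$ kills constants and raises degrees by one. Hence $T_g^r=0$ on $P_{\le r}$, and even the nilpotency assumed in [PAPS] holds. We have

$$
L_g^jq=j!\,q^{j+1},\qquad L_gp=-2qp,\qquad L_g^2p=2q^2p,\qquad L_g^3p=0 .
$$

With $x=\epsilon q$, this gives

$$
\Phi_{\epsilon,g}(q,p)=\big(q(1+x+\dots+x^{r-1}),\;p(1-x)^2\big).
$$

The Jacobian is triangular, and

$$
\det D\Phi_{\epsilon,g}=1-(r+1)x^r+rx^{r+1},\qquad
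H\circ\Phi_{\epsilon,g}=(1-x^r)^2H .
$$

All three identities in (1) therefore fail for every $\epsilon\ne0$. The step even collapses the line $q=1/\epsilon$ to a point. Omitting the projection $\pi_{\le r}$ only replaces $r$ by $r+1$ in these formulas.

The exact flow is $\big(q/(1-x),\,p(1-x)^2\big)$, and it exists only for $x<1$. This is why Theorem 4.1 refers to the domains $U_m$.

**Example 6.3 (Sharpness).** Let $r\ge4$ and $g=q^r+p^4$. Both components of $L_g^2z$ are homogeneous of degree $r+1$, so $T_g^2z=0$. The truncated step is the explicit Euler step $(q+4\epsilon p^3,\;p-r\epsilon q^{r-1})$, and

$$
\det D\Phi_{\epsilon,g}=1+12r(r-1)\,\epsilon^2q^{r-2}p^2 .
$$

This attains the term $\epsilon^2|z|^r$.

Next take $g=(1+q)^2p$. Translating the exact flow of Example 6.2 shows that $DF_g^\epsilon(0)$ is triangular, with diagonal entries $(1-\epsilon)^{-2}$ and $(1-\epsilon)^2$. By (5) in the appendix, the projection does not affect the linear terms of $L_g^jz$ for $j\le r$. So $D\Phi_{\epsilon,g}(0)$ is the degree-$r$ Taylor polynomial of that matrix in $\epsilon$, and

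$$
\det D\Phi_{\epsilon,g}(0)=(1-\epsilon)^2\sum_{j=0}^r(j+1)\epsilon^j
=1-(r+2)\epsilon^{r+1}+(r+1)\epsilon^{r+2}.
$$

This attains the term $\epsilon^{r+1}$.

**Remark.** The dictionary is held fixed when the walk is differentiated. Definition 2.1 of [PAPS] allows its coefficients to depend on the initial state, and Theorem 4.1 does not extend to that dependence. For $g=q_0p$, the resulting map $(q_0,p_0)\mapsto((1+\epsilon)q_0,p_0)$ has determinant $1+\epsilon$.

## 7 Conclusion

A walk of exact Hamiltonian flows preserves structure and volume because its Lagrange brackets never change. It conserves a target energy when the generators commute with that energy. The truncated walk of [PAPS] satisfies these laws to the order given in Proposition 4.3, and in general it does not satisfy them exactly. These conclusions concern the theorem only, and we have not assessed the experiments of [PAPS].

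## A Appendix

Section A.1 proves the main theorem. Sections A.2 and A.3 prove the two supplementary propositions, which A.1 does not use.

| Symbol | Meaning |
|---|---|
| $F_g^t$, $\Phi_{\epsilon,g}$ | Exact flow and truncated step |
| $L_g$, $T_g$ | Lie operator and its projection to degree $\le r$ |
| $\mathcal W(m)$, $\widetilde{\mathcal W}(m)$ | Exact and truncated walks |
| $U_m$ | Domain of $\mathcal W(m)$ |
| $Z_t$, $Z_a$ | Derivatives in time and in the $a$-th initial coordinate |

### A.1 Symplecticity

*Proof of Theorem 4.1.* Work first on $\mathbb R^{2n}$. During step $j\le m$, the state is $Z(t,z)=F_{g_j}^t(\mathcal W(j-1)z)$, where $z\in U_m$ and $t$ runs from $0$ to $\epsilon_j$. Put $G=g_j\circ Z$. By (2) and the chain rule, $\omega(Z_t,Z_a)=\partial_aG$. So (4) and (2) give

$$
\partial_t\,\omega(Z_a,Z_b)=\partial_a\partial_bG-\partial_b\partial_aG=0,
\qquad
\partial_t\,H(Z)=\{H,g_j\}(Z).
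$$

The steps join into one path from $\mathrm{Id}$ to $\mathcal W(m)$, along which $Z$ and $DZ$ are continuous. Along this path $DZ^\top J\,DZ$ keeps its initial value $J$, which is the structure identity. Hence $(\det DZ)^2=1$, and $\det DZ$ keeps its initial value $1$ by continuity. Preservation of measure follows by change of variables. If every $\{H,g_j\}$ vanishes, then $H(Z)$ keeps its initial value $H(z)$.

On a symplectic manifold, let the $z_a$ be any local coordinates near the initial state. Identity (4) is then the $(t,a,b)$ component of $d(Z^*\omega)=Z^*d\omega=0$. The same display shows that the components $\omega(Z_a,Z_b)$ of $Z(t,\cdot)^*\omega$ are constant, and it gives the energy identity as before. Taking the $n$-th exterior power of the structure identity gives $\mathcal W(m)^*\mu_\omega=\mu_\omega$. $\square$

### A.2 Necessity of Commutation

*Proof of Proposition 4.2.* (a) Since $\deg X_g\le r-1$, we have $T_gz=X_g$. The $m$-th prefix of either walk therefore sends $z$ to

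$$
z+\epsilon\sum_{j\le m}X_{g_j}(z)+O(\epsilon^2).
$$

Differentiating the energy identity at $\epsilon=0$ gives $\sum_{j\le m}\{H,g_j\}(z)=0$ for every $m$. Subtracting consecutive sums proves the claim.

(b) For linear $g$, either step is translation by the constant vector $\epsilon X_g$. Every vector arises this way, so $H$ is invariant under all translations. $\square$

### A.3 Truncation Error

*Proof of Proposition 4.3.* Let $B$ be the closed ball of radius $R+1$ about the origin. Choose $\epsilon_0\le1$ so that all $M$ flows exist on a neighbourhood of $[0,\epsilon_0]\times B$. The constant $C$ may change from line to line, but is independent of $\epsilon$ and $z$.

*One step.* Fix a generator $g$ and put $e_j=L_g^jz-T_g^jz$. Then $e_0=e_1=0$ and

$$
e_{j+1}=L_ge_j+(1-\pi_{\le r})L_gT_g^jz .
$$

The last term contains only monomials of degree at least $r+1$, and $L_g$ lowers degrees by at most one. By induction,

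$$
\text{every monomial of }e_j\text{ has degree at least }r+3-j\qquad(2\le j\le r).
\tag{5}
$$

Thus $|e_j|+\|De_j\|\le C|z|^{r+2-j}$ on $B$. For these $j$,

$$
\epsilon^j|z|^{r+2-j}\le\epsilon^2\max(\epsilon,|z|)^r\le\delta(z).
$$

By (3) and Taylor's theorem in time, $F_g^\epsilon$ differs from $\sum_{j\le r}\epsilon^jL_g^jz/j!$ by $O(\epsilon^{r+1})$, uniformly on $B$. The same holds for their Jacobians. Therefore

$$
|\Phi_{\epsilon,g}(z)-F_g^\epsilon(z)|+\|D\Phi_{\epsilon,g}(z)-DF_g^\epsilon(z)\|\le C\delta(z)\qquad(z\in B).
\tag{6}
$$

*The walk.* Let $|z|\le R$, and write $y_m=\mathcal W(m)z$ and $\tilde y_m=\widetilde{\mathcal W}(m)z$. Each step moves a point of $B$ by at most $C\epsilon$. After shrinking $\epsilon_0$, both orbits stay in $B$ and $|\tilde y_m|\le|z|+C\epsilon$. Hence $\delta(\tilde y_m)\le C\delta(z)$.

The maps $F_{g_m}^\epsilon$ and $DF_{g_m}^\epsilon$ are bounded and Lipschitz on $B$, uniformly in $\epsilon$. So (6) gives

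$$
|\tilde y_m-y_m|+\|D\Phi_{\epsilon,g_m}(\tilde y_{m-1})-DF_{g_m}^\epsilon(y_{m-1})\|
\le C\delta(z)+C|\tilde y_{m-1}-y_{m-1}| .
$$

By induction on $m\le M$, the left side is at most $C\delta(z)$. The Jacobians of the two walks are thus products of $m$ bounded matrices whose corresponding factors differ by $O(\delta(z))$. It follows that

$$
|\tilde y_m-y_m|+\|A-D\mathcal W(m)(z)\|\le C\delta(z).
$$

Finally, $H$, $\det$ and the map $A\mapsto A^\top JA$ are Lipschitz on bounded sets. Comparing with the exact identities of Theorem 4.1 proves all three estimates. $\square$
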